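\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EnbPI}{\texttt{EnbPI}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Chat}{\widehat{C}^{\alpha}_{T+1}}

\title{A counting proof of the coverage bound\\ for conformal prediction on time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Xu and Xie, which bounds the conditional coverage gap of the \EnbPI{} prediction interval. The original proof compares three distribution functions and rests on the Dvoretzky--Kiefer--Wolfowitz inequality. Ours uses the pigeonhole principle, Jensen's inequality, and the fact that all orderings of an i.i.d.\ sample are equally likely. It applies both to an interval with fixed quantile levels and to the shortest interval, whose levels are chosen from the data. The resulting constants are smaller, and for fixed levels the sampling term improves from order $\sqrt{\log T/T}$ to order $1/T$, where $T$ is the training size.
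\end{abstract}

\section{Introduction}\label{sec:intro}

Forecasts of quantities such as solar output or electricity demand are most useful when they come with a reliable prediction interval. The \EnbPI{} method of \citet{XX} builds one around any point forecast by adding two quantiles of the last $T$ leave-one-out residuals. These residuals need not be exchangeable, so the usual rank argument of conformal prediction does not apply to them.

The main theorem of \citet[Theorem 1]{XX} shows that the interval is nevertheless approximately valid. Suppose that the unobserved errors are i.i.d.\ with an $L$-Lipschitz cumulative distribution function (CDF), and that the regression function is estimated to accuracy $\delta$. Then the interval $\Chat$ with target coverage $1-\alpha$ satisfies
\begin{equation}\label{eq:XX}
\bigl|\PP(Y_{T+1}\in\Chat\mid X_{T+1}=x_{T+1})-(1-\alpha)\bigr|
\le 12\sqrt{\frac{\log(16T)}{T}}+4(L+1)(\delta^{2/3}+\delta).
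\end{equation}
Their proof replaces the rank argument with empirical process theory. We show that a rank argument is enough, provided it is applied to the errors instead of the residuals.

\subsection{Contributions}

We prove \eqref{eq:XX} from two counting lemmas.
\begin{itemize}
\item The first lemma controls the rank of the next error, even when the quantile levels are chosen from the data. The idea is to draw $p$ test errors instead of one, count the orderings in which all of them are covered, and take a $p$-th root. This replaces the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality.
\item The second lemma is deterministic. By the pigeonhole principle, each residual quantile lies between two slightly shifted order statistics of the errors. This replaces the comparison of empirical CDFs and the analysis of the empirical $p$-value.
\item Together they give \eqref{eq:XX} with $4$ in place of $12$, and with $4/(T+1)$ in place of the whole first term when the levels are fixed. No concentration or maximal inequality is quoted.
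\end{itemize}

Section~\ref{sec:setup} fixes notation, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses them. The first three proofs in Appendix~\ref{app:proofs} are the complete proof of \eqref{eq:XX}. Appendix~\ref{app:examples} gives two examples that explain how its hypotheses must be read.

\subsection{Literature review}

The proof in \citet{XX} refines that of \citet[Theorem 2]{CWZ}. It first uses the DKW inequality \citep{DKW,Massart} to define an event on which the empirical CDF of the errors is uniformly close to the true CDF. It then compares the empirical CDFs of residuals and errors, and finally transfers both estimates to a $p$-value. The multivariate extension of \citet{XJX} follows the same plan. For i.i.d.\ data and stable algorithms, \citet{SL} and \citet{ALS} also argue by comparing distribution functions, and the latter work covers the shortest interval. Recent results for dependent data \citep{BP,JBPX,ZCW} concern split conformal or modified jackknife intervals under other hypotheses.

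Our ingredients have precedents. Passing to exchangeable oracle residuals, at the cost of a shifted level and a small inflation, is the strategy of \citet[Theorem 5]{BCRT}. This is the closest precursor of our argument for fixed levels. Bounding the number of badly estimated residuals by the mean squared error comes from \citet{CWZ}, and the balance that gives the exponent $2/3$ comes from \citet{XX}. The law of the gaps between order statistics goes back to \citet{Wilks} and \citet{Tukey}. It appears in conformal prediction as a P\'olya urn \citep{Marques,GBR}, of which our formula \eqref{eq:count} is a special case. Bounding a maximum by a sum of $p$-th powers is a standard device, and \citet{IK} derive Chernoff bounds in a related way from probabilities of intersections. Data-dependent choices in conformal prediction are treated through uniform bounds on empirical CDFs by \citet{YK}, whose selection cost has the same order as ours, and by \citet{SK}. Our contribution is to combine the elementary ideas above into a proof of \eqref{eq:XX} that needs no such uniform bound. We are not aware of an earlier proof of this kind.

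\section{Problem setup}\label{sec:setup}

As in \citet{XX}, the observations follow
\[
Y_t=f(X_t)+\eps_t,\qquad t=1,\dots,T+1,
\]
with $f$ unknown. Let $\hat f_{-t}$ be the estimator used at time $t$, and let $\hat\eps_t=Y_t-\hat f_{-t}(X_t)$ be its residual. \EnbPI{} uses leave-one-out ensemble estimators, but their construction plays no role here.

For $\gamma\in[0,1]$, let $\hat q(\gamma)$ be the $\gamma$ quantile of $\hat\eps_1,\dots,\hat\eps_T$. We use only the following property, where $k=\lceil T\gamma\rceil$:
\begin{equation}\label{eq:quantile}
\#\{t\le T:\hat\eps_t\le\hat q(\gamma)\}\ge k-1,
\qquad
\#\{t\le T:\hat\eps_t\ge\hat q(\gamma)\}\ge T-k.
\end{equation}
It holds for the $k$-th smallest residual and for the usual interpolated quantiles, whether $\hat q(0)$ is taken to be the minimum or $-\infty$.

Given $\alpha\in(0,1)$ and a level $\beta\in[0,\alpha]$, the prediction interval is
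\[
\Chat=\hat f_{-(T+1)}(X_{T+1})+\bigl[\hat q(\beta),\ \hat q(1-\alpha+\beta)\bigr].
\]
\EnbPI{} uses the random level $\hat\beta$ that minimizes the width, while the proof in \citet{XX} works with an arbitrary fixed $\beta$. To treat both cases at once, we allow $\beta$ to be random.

\section{Theoretical analysis}\label{sec:theory}

We state the assumptions for a general probability measure $P$. For conditional coverage, $P=\PP(\,\cdot\mid X_{T+1}=x_{T+1})$. For marginal coverage, $P=\PP$. The constants $L$ and $\delta$ may depend on $T$, and are written $L_{T+1}$ and $\delta_T$ in \citet{XX}.

\subsection{Coverage guarantees}

Put $n=T+1$. Let $\eps_{(1)}\le\dots\le\eps_{(T)}$ be the sorted values of $\eps_1,\dots,\eps_T$, and set $\eps_{(k)}=-\infty$ for $k\le0$ and $\eps_{(k)}=+\infty$ for $k>T$. These points cut the line into $n$ gaps. The \emph{rank} $R\in\{1,\dots,n\}$ of the next error is the index of the gap containing it:
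\[
\eps_{(R-1)}<\eps_{T+1}\le\eps_{(R)}.
\]

\begin{assumption}[I.i.d.\ errors]\label{as:iid}
Under $P$, the errors $\eps_1,\dots,\eps_{T+1}$ are i.i.d., and their CDF $F$ is $L$-Lipschitz.
\end{assumption}

Call a random object $Z$ \emph{non-anticipating} if $(\eps_1,\dots,\eps_T,Z)$ is independent of $\eps_{T+1}$ under $P$.

\begin{lemma}\label{lem:rank}
Under Assumption~\ref{as:iid}, let $J$ be a non-anticipating random subset of $\{1,\dots,n\}$ that takes at most $N$ values, each of cardinality at most $m$. Then
\[
P(R\in J)\le\frac mn+2\sqrt{\frac{\log N}{n}}.
\]
\end{lemma}

\noindent\textit{Discussion on Assumption~\ref{as:iid}.}
Every fixed $\beta$ is non-anticipating. So is $\hat\beta$ when the training data, together with any randomness used in training, are independent of the future error under $P$. For conditional coverage, the assumption says that the errors are i.i.d.\ given $X_{T+1}=x_{T+1}$. The original proof uses it in the same way, since its first step drops the conditioning and fixes $\beta$. Appendix~\ref{app:examples} shows that \eqref{eq:XX} can fail if the errors are i.i.d.\ only unconditionally, or if $\hat\beta$ anticipates $\eps_{T+1}$.

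\begin{assumption}[Estimation accuracy]\label{as:est}
There is a constant $\delta\ge0$ such that, $P$-almost surely,
\[
\frac1T\sum_{t=1}^T(\hat\eps_t-\eps_t)^2\le\delta^2
\qquad\text{and}\qquad
|\hat\eps_{T+1}-\eps_{T+1}|\le\delta.
\]
\end{assumption}

\begin{lemma}\label{lem:quantile}
Under Assumption~\ref{as:est}, for all $\gamma\in[0,1]$ and all integers $r\ge1$, with $k=\lceil T\gamma\rceil$,
\[
\eps_{(k-r)}-\delta\sqrt{T/r}\ \le\ \hat q(\gamma)\ \le\ \eps_{(k+r)}+\delta\sqrt{T/r}.
\]
\end{lemma}

\noindent\textit{Discussion on Assumption~\ref{as:est}.}
Since $\hat\eps_t-\eps_t=f(X_t)-\hat f_{-t}(X_t)$, this is Assumption~2 of \citet{XX}. It requires no symmetry or stability of the estimators, and it allows them to depend on the errors in any way.

\begin{theorem}[Conditional coverage gap; i.i.d.\ errors]\label{thm:main}
Let Assumptions~\ref{as:iid} and~\ref{as:est} hold for $P=\PP(\,\cdot\mid X_{T+1}=x_{T+1})$. For every $T\ge1$, $\alpha\in(0,1)$, and non-anticipating level $\beta\in[0,\alpha]$,
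\begin{equation}\label{eq:main}
\bigl|P(Y_{T+1}\in\Chat)-(1-\alpha)\bigr|
\le 2\sqrt{\frac{\log N}{T+1}}+\frac{4}{T+1}+4(L\delta)^{2/3}+2L\delta,
\end{equation}
where $N=1$ if $\beta$ is fixed and $N=2T$ otherwise. In particular, \eqref{eq:XX} holds, and the gap tends to zero as $T\to\infty$ whenever $L\delta\to0$.
\end{theorem}

The proof goes as follows. By Lemma~\ref{lem:quantile}, coverage forces $R$ into a set of about $n(1-\alpha)$ ranks, unless $\eps_{T+1}$ falls in one of two short intervals. In the same way, a miss forces $R$ into a set of about $n\alpha$ ranks. Lemma~\ref{lem:rank} bounds the probability of each set of ranks, and the Lipschitz condition bounds the probability of the short intervals.

\subsection{Further guarantees}

The next three results come from the same argument and are not needed for Theorem~\ref{thm:main}. First, suppose that $X_{T+1}$ contains past responses. Conditioning on it then changes the law of the past errors, and \eqref{eq:XX} can fail at some values of $x_{T+1}$. Such values are very rare.

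\begin{corollary}[Conditional coverage gap; autoregressive features]\label{cor:ar}
Let Assumptions~\ref{as:iid} and~\ref{as:est} hold for $P=\PP$, and let $(\beta,X_{T+1})$ be non-anticipating. Then \eqref{eq:XX} holds for all $x_{T+1}$ outside a set of probability at most $(16T)^{-24}$.
\end{corollary}

Second, \citet{XX} treat linear and strongly mixing error processes by inserting known estimates for the empirical CDF into their proof. Lemma~\ref{lem:quantile} gives the same reduction, with $\beta$ fixed as in their argument.

\begin{corollary}[Coverage gap; dependent errors]\label{cor:dep}
Let Assumption~\ref{as:est} hold and let $\beta$ be fixed. Suppose that under $P$ the error $\eps_{T+1}$ has an $L$-Lipschitz CDF $F$, and that the empirical CDF $\tilde F$ of $\eps_1,\dots,\eps_T$ satisfies $P(\sup_z|\tilde F(z)-F(z)|>s)\le s$. Then
\[
\bigl|P(Y_{T+1}\in\Chat)-(1-\alpha)\bigr|\le 9s+4(L\delta)^{2/3}+2L\delta.
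\]
\end{corollary}

Third, the proof of Theorem~\ref{thm:main} is valid for any measure $P$. Taking $P=\PP$ gives the marginal bound of \citet[Theorem 2]{XX} for i.i.d.\ errors.

\begin{theorem}[Marginal coverage gap]\label{thm:marginal}
Let Assumptions~\ref{as:iid} and~\ref{as:est} hold for $P=\PP$, and let $\beta$ be non-anticipating. Then \eqref{eq:main} holds with $P=\PP$.
\end{theorem}

\begin{remark}[Scope]
If $\hat\beta$ is found by a line search over a fixed grid, the proof allows $N$ to be the number of grid points. The width guarantee of \citet[Theorem 3]{XX} is a separate result, which we do not address.
\end{remark}

\section{Conclusions and Discussions}\label{sec:conclusion}

The coverage theorem for \EnbPI{} follows from counting ranks of the unobserved errors. The proof also separates the sources of the coverage gap. Rounding levels to ranks costs $\mathcal O(1/T)$. Estimating $f$ costs $\mathcal O((L\delta)^{2/3}+L\delta)$. The term of order $\sqrt{\log T/T}$ enters only through the search for the shortest interval. Lemma~\ref{lem:rank} does not require the selected ranks to be consecutive, so it may also be useful for prediction sets that are unions of intervals.

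\appendix
\section{Proofs}\label{app:proofs}

Expectations are taken under $P$, and $n=T+1$.

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
For a fixed set $S$ of $j\le m$ ranks, let $Q_S$ be the total $F$-probability of the gaps indexed by $S$. Then $\EE Q_S^p$ is the probability that $p$ new independent draws from $F$ all land in these gaps. Since $F$ is continuous, the $\binom{n+p-1}{p}$ ways to interleave $T$ old points with $p$ new points are equally likely. Of these, $\binom{j+p-1}{p}$ put all new points in the $j$ chosen gaps. Hence
\begin{equation}\label{eq:count}
\EE Q_S^p=\frac{j(j+1)\cdots(j+p-1)}{n(n+1)\cdots(n+p-1)}\le\Bigl(\frac{m+p-1}{n}\Bigr)^p.
\end{equation}
Because $J$ is non-anticipating, $\pi:=P(R\in J)$ equals $\EE Q_J$. By Jensen's inequality, and summing over the possible values $S$ of $J$,
\begin{equation}\label{eq:jensen}
\pi^p\le\EE Q_J^p\le\sum_S\EE Q_S^p\le N\Bigl(\frac{m+p-1}{n}\Bigr)^p.
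\end{equation}
Take $p$-th roots and use $N^{-1/p}\ge1-(\log N)/p$ and $0\le\pi\le1$. This gives
\[
\pi-\frac{\log N}{p}\le\pi N^{-1/p}\le\frac mn+\frac{p-1}{n}.
\]
For $p=\lfloor\sqrt{n\log N}\rfloor+1$, both $(\log N)/p$ and $(p-1)/n$ are at most $\sqrt{(\log N)/n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
Suppose that $\hat q(\gamma)$ exceeds $\eps_{(k+r)}$ by $d>0$, so that $k+r\le T$. Among the $T$ indices, at least $T-k$ have $\hat\eps_t\ge\hat q(\gamma)$ by \eqref{eq:quantile}, and at least $k+r$ have $\eps_t\le\eps_{(k+r)}$. At least $r$ indices have both properties, and each of them satisfies $\hat\eps_t-\eps_t\ge d$. Thus $rd^2\le T\delta^2$, which is the upper bound. The lower bound follows in the same way from the at least $k-1$ indices with $\hat\eps_t\le\hat q(\gamma)$ and the at least $T-k+r+1$ indices with $\eps_t\ge\eps_{(k-r)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
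Let $a=\lceil T\beta\rceil$ and $b=\lceil T(1-\alpha+\beta)\rceil$. Then $1\le b\le T$ and $|b-a-T(1-\alpha)|<1$, so the pair $(a,b)$ takes at most $N$ values. Fix an integer $r\ge1$ and put $w=\delta+\delta\sqrt{T/r}$. Coverage means $\hat q(\beta)\le\hat\eps_{T+1}\le\hat q(1-\alpha+\beta)$. By Lemma~\ref{lem:quantile} and $|\hat\eps_{T+1}-\eps_{T+1}|\le\delta$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
Y_{T+1}\in\Chat&\ \Longrightarrow\ \eps_{(a-r)}-w\le\eps_{T+1}\le\eps_{(b+r)}+w,\\
Y_{T+1}\notin\Chat&\ \Longrightarrow\ \eps_{T+1}\le\eps_{(a+r)}+w\ \text{ or }\ \eps_{T+1}\ge\eps_{(b-r)}-w.
\end{aligned}
\end{equation}
Given $(\eps_1,\dots,\eps_T,\beta)$, the error $\eps_{T+1}$ has CDF $F$, so it falls in any given closed interval of length $w$ with probability at most $Lw$. Removing the two margins $w$ from each line of \eqref{eq:sandwich} therefore gives
\begin{align*}
P(Y_{T+1}\in\Chat)&\le P(a-r<R\le b+r)+2Lw,\\
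P(Y_{T+1}\notin\Chat)&\le P(R\le a+r\ \text{ or }\ R>b-r)+2Lw.
\end{align*}
The first event allows at most $b-a+2r\le n(1-\alpha)+2r+2$ ranks. The second allows at most $n-(b-a)+2r\le n\alpha+2r+2$ ranks. Both sets of ranks are determined by $(a,b)$. Applying Lemma~\ref{lem:rank} to each bounds the coverage from above and from below:
\[
\bigl|P(Y_{T+1}\in\Chat)-(1-\alpha)\bigr|\le2\sqrt{\frac{\log N}{n}}+\frac{2r+2}{n}+2Lw.
\]
Now let $u=(L\delta)^{2/3}$ and $r=\lfloor Tu\rfloor+1$. Then $(2r+2)/n\le2u+4/n$ and $Lw=L\delta+u\sqrt{Tu/r}\le L\delta+u$, which proves \eqref{eq:main}.

To deduce \eqref{eq:XX}, note that $L^{2/3}\le L+1$, and that each of the first two terms of \eqref{eq:main} is at most $2\sqrt{\log(16T)/T}$, since $N\le 2T$ and $T+1\ge2\sqrt T$.
\end{proof}

This completes the proof of the main theorem, and of Theorem~\ref{thm:marginal}. The remaining proofs concern the corollaries.

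\begin{proof}[Proof of Corollary~\ref{cor:ar}]
Let $A$ be an event determined by $X_{T+1}$, with $\PP(A)>0$. Given $A$, the error $\eps_{T+1}$ still has CDF $F$ and is independent of $(\eps_1,\dots,\eps_T,\beta)$. So for either set of ranks $J$ in the previous proof,
\[
\PP(R\in J\mid A)^p\le\EE[Q_J^p\mid A]\le\EE Q_J^p/\PP(A).
\]
Thus the final bound in \eqref{eq:jensen} holds for $\pi=\PP(R\in J\mid A)$ with $N=2T/\PP(A)$. The rest of the argument is unchanged, and gives \eqref{eq:main} for $\PP(\,\cdot\mid A)$ with this $N$.

Let $A$ be the event that $\PP(Y_{T+1}\in\Chat\mid X_{T+1})-(1-\alpha)$ exceeds the right side of \eqref{eq:XX}. If $\PP(A)>0$, then averaging over $A$ and comparing with the bound just obtained gives
\[
2\sqrt{\log(2T/\PP(A))/T}>10\sqrt{\log(16T)/T}.
\]
Hence $\PP(A)<2T(16T)^{-25}$. The same holds for deviations below $1-\alpha$, and $4T(16T)^{-25}\le(16T)^{-24}$.
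\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dep}]
Take $a,b,r,w$ as in the proof of Theorem~\ref{thm:main}. They are now constants, and \eqref{eq:sandwich} still holds because it uses only Assumption~\ref{as:est}. On the event $\sup_z|\tilde F(z)-F(z)|\le s$, for every real $z$ and integer $k$,
\[
z\ge\eps_{(k)}\ \Longrightarrow\ F(z)\ge k/T-s,
\qquad
z\le\eps_{(k)}\ \Longrightarrow\ F(z)\le k/T+s.
\]
Put $v=r/T+s+Lw$ and $U=F(\eps_{T+1})$, which is uniform on $[0,1]$. On this event, by \eqref{eq:sandwich}, coverage implies $a/T-v\le U\le b/T+v$, and a miss implies $U\le a/T+v$ or $U\ge b/T-v$. The gap is therefore at most
\[
1/T+2v+s\le3/T+3s+4(L\delta)^{2/3}+2L\delta.
\]
Finally, $\tilde F$ has a jump of size at least $1/T$ and $F$ is continuous, so the hypothesis forces $s\ge1/(2T)$. Hence $3/T\le6s$.
\end{proof}

\section{Two examples}\label{app:examples}

In both examples the errors are i.i.d.\ uniform on $[0,1]$ under $\PP$, so $L=1$, and $\hat q(\gamma)$ is the $\max\{1,\lceil T\gamma\rceil\}$-th smallest residual. In both, the right side of \eqref{eq:XX} tends to zero while the coverage gap does not.

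\medskip
\noindent\textit{A. Errors that are i.i.d.\ only unconditionally.}
Let $Y_0=0$, $X_t=Y_{t-1}$, and $f(x)=\hat f_{-t}(x)=x$, so that $\delta=0$ and $X_{T+1}=\eps_1+\dots+\eps_T$. The event $X_{T+1}<(1-\alpha)/2$ has positive probability. On it, all $T$ past residuals are below $(1-\alpha)/2$, so the conditional coverage is at most $(1-\alpha)/2$ for every $T$ and $\beta$. Thus the exceptional set in Corollary~\ref{cor:ar} cannot be removed.

\medskip
\noindent\textit{B. A level that anticipates the next error.}
Let $\alpha<1/2$, $T>16$, and $\delta=T^{-1/4}$, and let $\sigma$ be the sign of $\eps_{T+1}-1/2$. Take $f=0$, $\hat f_{-t}(x)=-\delta x$, $X_{T+1}=0$, and $X_t=\sigma\eps_t^2$ for $t\le T$. Assumptions~\ref{as:iid} and~\ref{as:est} hold, also conditionally on $X_{T+1}$. For $t\le T$, the residual $\hat\eps_t=\eps_t+\sigma\delta\eps_t^2$ is an increasing function of $\eps_t$. Sample quantiles of the uniform law are within $O_P(T^{-1/2})$ of their levels, uniformly in the level. So, uniformly in $\beta$, the width is
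\[
1-\alpha+\sigma\delta(1-\alpha)(1-\alpha+2\beta)+O_P(T^{-1/2}).
\]
In probability, the shortest interval therefore approaches $[0,1-\alpha]$ when $\eps_{T+1}>1/2$, and $[\alpha,1]$ when $\eps_{T+1}<1/2$. Its coverage tends to $1-2\alpha$.

\end{document}
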